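# EXACT LIMITS OF APPROXIMATE KKT SEQUENCES FOR GENERALIZED BILEVEL OPTIMIZATION OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what approximate Karush–Kuhn–Tucker (AKKT) conditions for the gap-function reformulation of a generalized bilevel problem certify when the multiplier $\mu$ of the gap constraint is unbounded. The lower level is a variational inequality on $\{y: A(x)y+b(x)\in K\}$, where $K$ is any closed convex set and the data are locally Lipschitz. We assume two regularity conditions, both automatic for a strongly monotone lower level on a fixed set, and allow vanishing shifts of the data. The limits of suitably scaled AKKT sequences with optimality error $o(\mu^{-2})$ are then exactly the points whose multipliers are limiting secants of the graph of the normal cone map of $K$. Errors of order $\mu^{-2}$ are also described exactly. For a fixed set and a smooth operator with surjective $x$-derivative, AKKT implies KKT for all smooth objectives if and only if the projection onto $K$ is locally affine. Otherwise, the order $\mu^{-2}$ cannot be relaxed. For products of semidefinite cones, the secant condition says that the product of two multiplier blocks has real nonnegative spectrum. This is in general strictly stronger than C-stationarity, and for these cones no continuously differentiable merit function gives a stronger first-order condition.

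**Keywords.** Approximate KKT conditions; Bilevel optimization; Gap function; Semidefinite complementarity; Variational inequality.

## 1. INTRODUCTION

In a generalized bilevel optimization problem, a leader minimizes a cost subject to an equilibrium described by a variational inequality (VI). We study

$$\min_{x,y} f(x,y)\quad\text{subject to}\quad x\in X,\ y\in S(x),\tag{1.1}$$

where $X\subset\mathbb R^n$ is closed and $S(x)\subset\mathbb R^m$ consists of the solutions of

$$y\in Y(x),\qquad \langle F(x,y),y-z\rangle\le 0\quad\forall z\in Y(x).\tag{1.2}$$

The lower-level feasible set is

$$Y(x)=\{y: G(x,y)\in K\},\qquad G(x,y)=A(x)y+b(x).$$

Here $K$ is a nonempty closed convex subset of a Euclidean space $E$, and $f,F,A,b$ are locally Lipschitz. This format covers every fixed closed convex set ($A=I$, $b=0$), every map $Y$ with closed convex graph, and linear or linear matrix inequalities with moving coefficients.

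The gap function $\varphi(x,y)=\sup_{z\in Y(x)}\langle F(x,y),y-z\rangle$ turns (1.2) into the constraints $y\in Y(x)$ and $\varphi(x,y)\le0$. Marcotte and Zhu [2] and Ye, Zhu and Zhu [3] derived KKT conditions for this reformulation under stability or partial calmness assumptions. Without such assumptions, the conditions can fail even for strongly monotone polynomial data [4].

El Idrissi, Kalmoun and Lafhim [1] introduced AKKT conditions, which are necessary without partial calmness. They proved that these imply the KKT conditions under regularity assumptions, provided the multipliers $\mu^k$ of the gap constraint are bounded above and away from zero. They asked for weaker assumptions and proposed the AKKT residuals as stopping criteria. In a penalty method, however, $\mu^k$ usually tends to infinity, and the supremum defining $\varphi$ is computed inexactly. This raises three questions. Which points pass the test? How accurate must the inner maximization be? Would another merit function give a better test?

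Partial answers are known for finitely many scalar complementarity constraints. Feasible limits of the product penalty are C-stationary under linear independence [5]. Sequential conditions for such constraints are developed in [6], and [7] shows that inexactness weakens the limits of relaxation methods. The closest result is due to Bai, Zeng and Zhang [8]. For a regularized primal–dual gap of a convex program with $C^2$ data, they prove that AKKT limits are C-stationary under Mangasarian–Fromovitz type conditions, and that they need not be M-stationary. Their constraints may be nonlinear in $y$, so their problem class and ours overlap without being nested. For semidefinite complementarity, C-stationarity is defined in [9] by a trace inequality.

**Our contributions.** We give characterizations of the limit points, valid beyond the polyhedral case.

1. Under two regularity conditions, the limits of AKKT sequences, with vanishing shifts of the data allowed, are exactly the points whose multipliers are limiting secants of $\operatorname{gph}N_K$. This holds for errors $o(\mu^{-2})$. For errors $\kappa\mu^{-2}$, the secants are replaced by a sublevel set of a single function (Theorem 4.1). The residuals must be scaled by $\mu$: the unscaled conditions of [1] can hold at every feasible point (Example 4.1).

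2. For a fixed set, no upper-level constraints, and a smooth $F$ with surjective $x$-derivative, we find the weakest condition for AKKT $\Rightarrow$ KKT: the projection onto $K$ must be locally affine. This is also the only case in which a tolerance of larger order than $\mu^{-2}$ is harmless (Theorem 5.1).

3. For products of semidefinite cones, we compute the secants in closed form (Theorems 6.1 and 6.2). Already for $2\times2$ matrices, the resulting condition is strictly stronger than C-stationarity in the sense of [9] and than the rule given by Clarke's Jacobian of the projection.

4. For the same cones, the gap function is optimal. Every locally Lipschitz merit function, treated with Clarke's subdifferential, produces at least the same limiting multipliers (Theorem 6.3). For the orthant, this reflects the topological role of C-stationary points found in [10].

We do not treat the nonconvex sets $Y(x)$ allowed in [1]. Nor does the secant condition improve on M-stationarity, which is already stronger for the orthant. Its role is to describe exactly what AKKT tests certify.

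**Paper organization.** Section 2 fixes notation, and Section 3 introduces secant multipliers. Section 4 characterizes AKKT points, and Section 5 compares them with KKT points. Section 6 treats semidefinite lower levels, and Section 7 concludes.

## 2. PRELIMINARIES

We write $\mathbb B$ for the closed unit ball, $\partial$ and $N(X,\cdot)$ for the basic (limiting) subdifferential and normal cone, and $\partial^c$ for Clarke's subdifferential or Jacobian [12]. We use the following rules from [11, Chapters 6 and 8–10].

- The map $N(X,\cdot)$ and the subdifferential of a locally Lipschitz function have closed graphs.
- If $g$ is lower semicontinuous and $h$ is locally Lipschitz, then $\partial(g+h)\subset\partial g+\partial h$, with equality where $h$ is strictly differentiable. In particular, adding an $\varepsilon$-Lipschitz function moves subgradients by at most $\varepsilon$.
- If $g$ and $H$ are locally Lipschitz, then $\partial(g\circ H)(u)\subset\bigcup_{w\in\partial g(H(u))}\partial\langle w,H\rangle(u)$.

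We also use an elementary fact: if two locally Lipschitz maps vanish at a point, their inner product has strict derivative zero there.

Let $\Pi$, $\sigma$ and $N_K$ be the projection, support function and normal cone map of $K$, and put

$$M=\operatorname{gph}N_K=\{(s,\lambda): s\in\partial\sigma(\lambda)\}.$$

The set $M$ is monotone. The map $J(a)=(\Pi(a),a-\Pi(a))$ is a nonexpansive bijection from $E$ onto $M$, with inverse $(s,\lambda)\mapsto s+\lambda$. The reflection $2\Pi-I$ is nonexpansive. Wherever $\nabla\Pi$ exists, it is symmetric with eigenvalues in $[0,1]$.

Define

$$e(s,\lambda)=\sigma(\lambda)-\langle\lambda,s\rangle\ \text{ if } s\in K,\qquad e(s,\lambda)=+\infty\ \text{ otherwise}.$$

This function is nonnegative, lower semicontinuous, convex in each argument, and positively homogeneous in $\lambda$. Its zero set is $M$. The last estimate in the next lemma is a case of Carlier's inequality [13].

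**Lemma 2.1.** *For all $(s,\lambda),(s',\lambda')\in E\times E$,*

$$e(s,\lambda')+e(s',\lambda)=e(s,\lambda)+e(s',\lambda')+\langle s-s',\lambda-\lambda'\rangle.\tag{2.1}$$

*Consequently,*

$$e(s,\lambda)\ge\langle s-s',\lambda'-\lambda\rangle\quad\forall (s',\lambda')\in M,\qquad \operatorname{dist}((s,\lambda),M)^2\le 2e(s,\lambda).\tag{2.2}$$

*Proof.* Expanding both sides gives (2.1), and the first inequality in (2.2) follows from $e\ge0$. For $(s',\lambda')=J(s+\lambda)$ we have $\lambda'-\lambda=s-s'$, which gives the second. ☐

## 3. SECANT MULTIPLIERS

**Definition 3.1.** Let $\bar u=(\bar s,\bar\lambda)\in M$. A sequence $(u^k,\hat u^k,\mu^k)$ *generates* $(d,\xi)\in E\times E$ at $\bar u$ if

$$u^k,\hat u^k\to\bar u,\qquad\mu^k\to+\infty,\qquad\mu^k(u^k-\hat u^k)\to(d,\xi).$$

The *secant cone* $T(\bar u)$ consists of the pairs generated with $u^k,\hat u^k\in M$. The *defect* $D(\bar u;d,\xi)\in[0,+\infty]$ is the infimum of

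$$\liminf_{k\to\infty}\,(\mu^k)^2\big(e(u^k)+e(\hat u^k)\big)$$

over all sequences that generate $(d,\xi)$. The *KKT cone* is

$$C(\bar u)=\{\mu(\bar s-t,\nu-\bar\lambda):\ \mu>0,\ t\in\partial\sigma(\bar\lambda),\ \nu\in N_K(\bar s)\}.$$

The set $T(\bar u)$ is the graph of the strict graphical derivative of $N_K$ [11, Definition 9.53]. It is a closed cone with $T(\bar u)=-T(\bar u)$. The defect is positively homogeneous of degree two, and its infimum is attained, by a diagonal argument. By convexity,

$$C(\bar u)=\mathbb R_+(\bar s-\partial\sigma(\bar\lambda))\times\mathbb R_+(N_K(\bar s)-\bar\lambda).$$

**Lemma 3.1.** *Let $\bar u\in M$.*

(a) *We have $C(\bar u)\subset T(\bar u)$, and $\langle d,\xi\rangle\ge0$ on $T(\bar u)$. The map $(d,\xi)\mapsto d+\xi$ sends the tangent cone of $M$ at $\bar u$, and hence $T(\bar u)$, onto $E$.*

(b) *We have $\operatorname{dist}((d,\xi),T(\bar u))^2\le4D(\bar u;d,\xi)$. Thus the defect vanishes exactly on $T(\bar u)$.*

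(c) *If $(d,\xi)\in T(\bar u)$, then $D(\bar u;\alpha d,\beta\xi)<\infty$ for all $\alpha,\beta\in\mathbb R$.*

*Proof.* (a) Let $t\in\partial\sigma(\bar\lambda)$, $\nu\in N_K(\bar s)$ and $\varepsilon\in(0,1]$. The points $(\bar s,\bar\lambda+\varepsilon(\nu-\bar\lambda))$ and $(\bar s+\varepsilon(t-\bar s),\bar\lambda)$ lie in $M$, and their difference is $\varepsilon(\bar s-t,\nu-\bar\lambda)$. This proves the inclusion. The sign condition follows from monotonicity. For $h\in E$, the bounded sequence $k(J(\bar s+\bar\lambda+h/k)-\bar u)$ has a cluster point, whose components add up to $h$.

(b) Replace $u^k$ and $\hat u^k$ by nearest points of $M$. By (2.2), this changes $\mu^k(u^k-\hat u^k)$ by at most $2\mu^k(e(u^k)+e(\hat u^k))^{1/2}$. Now pass to a convergent subsequence.

(c) By homogeneity, we may assume $|\alpha|,|\beta|\le1$. Let $(s,\lambda),(s',\lambda')\in M$. By (2.1), $e\le\langle s-s',\lambda-\lambda'\rangle$ at the four corners of the rectangle $[s,s']\times[\lambda,\lambda']$. Separate convexity extends this bound to the whole rectangle. The rectangle contains two points with difference $(\alpha(s-s'),\beta(\lambda-\lambda'))$. Applying this along a generating sequence in $M$ gives $D(\bar u;\alpha d,\beta\xi)\le2\langle d,\xi\rangle$. ☐

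From now on, $(\bar x,\bar y)$ is a feasible point of (1.1). We put $\bar s=G(\bar x,\bar y)$, $\bar A=A(\bar x)$, and

$$\Lambda=\{\lambda\in N_K(\bar s):F(\bar x,\bar y)+\bar A^\top\lambda=0\},$$

$$L(x,y;\lambda,p,\xi)=f(x,y)+\langle p,F(x,y)+A(x)^\top\lambda\rangle+\langle\xi,G(x,y)\rangle.$$

Subdifferentials of $L$ are taken with respect to $(x,y)$.

**Definition 3.2.** Let $\kappa\in[0,\infty)$. The point $(\bar x,\bar y)$ is *secant stationary of level $\kappa$* if there are $\bar\lambda\in\Lambda$ and $(p,\xi)\in\mathbb R^m\times E$ such that, with $\bar u=(\bar s,\bar\lambda)$,

- $(\mathscr S_1)$ $\ 0\in\partial L(\bar x,\bar y;\bar\lambda,p,\xi)+N(X,\bar x)\times\{0\}$;
- $(\mathscr S_2)$ $\ D(\bar u;\bar Ap,\xi)\le\kappa$.

For $\kappa=0$, condition $(\mathscr S_2)$ means $(\bar Ap,\xi)\in T(\bar u)$, and we simply say *secant stationary*. We call $(\bar x,\bar y)$ a *KKT point* if $(\mathscr S_1)$ holds with $(\bar Ap,\xi)\in C(\bar u)$.

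For smooth data, the substitution $p=\mu(\bar y-z)$, $\xi=\beta-\mu\bar\lambda$ turns the last condition into the KKT system of [1, 3], written with normal cones and one maximizer $z$. On a fixed convex set, a convex combination of maximizers gives nothing more, because the maximizers form a convex set and the system is affine in $z$.

**Definition 3.3.** We use the following regularity conditions at $(\bar x,\bar y)$.

- (VIR) If $\lambda\in N_K(\bar s)$ and $\bar A^\top\lambda=0$, then $\lambda=0$.
- (SR) For each $\bar\lambda\in\Lambda$, the only solution of $(\mathscr S_1)$–$(\mathscr S_2)$ with $f=0$ and $\kappa=0$ is $(p,\xi)=0$.

The problem is *amply parametrized* if the data are $C^1$, $\bar x\in\operatorname{int}X$, and the Jacobian of $(x,y)\mapsto(F(x,y)+A(x)^\top\bar\lambda,\,G(x,y))$ at $(\bar x,\bar y)$ is surjective for each $\bar\lambda\in\Lambda$.

**Remark 3.1.** Condition (VIR) is the one used in [1], and ample parametrization implies (SR). Both conditions hold if $Y(x)\equiv K$ and $F(x,\cdot)$ is strongly monotone with a modulus $\alpha>0$ independent of $x$. In that case (VIR) is trivial. Moreover, the $y$-component $\eta$ of any element of $\partial^c\langle p,F\rangle(\bar x,\bar y)$ satisfies $\langle\eta,p\rangle\ge\alpha\|p\|^2$. Hence $\eta+\xi=0$ and $\langle p,\xi\rangle\ge0$ force $p=0$, and then $\xi=0$.

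## 4. AKKT CONDITIONS

We first show that the residuals must be scaled by the gap multiplier.

**Example 4.1.** Let $X=\mathbb R^m$, and let $Y=\{y:g(y)\le0\}$ be compact. Assume that $f,F,g$ are $C^1$ and that $\nabla_xF$ is invertible, as for $F(x,y)=y-x$. Let $(\bar x,\bar y)$ be any feasible point with a lower-level multiplier $\bar\lambda$. Define $p$ and $\eta$ by

$$\nabla_xf+\nabla_xF^\top p=0,\qquad\nabla_yf+\nabla_yF^\top p+\eta=0\qquad\text{at }(\bar x,\bar y).$$

Choose $x^k\to\bar x$ with $F(x^k,\bar y)=F(\bar x,\bar y)+\eta/k$. In [1, Definition 5.1], take

$$y^k=\bar y,\quad\mu^k=k,\quad z_r^k=\bar y-p/k,\quad\lambda^k_r=\bar\lambda,\quad\beta^k=k\bar\lambda .$$

Since $\nabla g(\bar y)^\top\beta^k+\mu^kF(x^k,\bar y)=\eta$, all three residuals of that definition tend to zero, and its complementarity conditions hold. The additional requirements suggested in [1, Remark 5.1] hold too, because $z_r^k\to\bar y$. So $(\bar x,\bar y)$ is an AKKT point in the sense of [1], whatever $f$ is.

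**Definition 4.1.** An *AKKT sequence* for $(\bar x,\bar y)$ consists of $x^k\in X$, $y^k,z^k\in\mathbb R^m$, $\mu^k>0$, and pairs $u^k=(s^k,\nu^k)$, $\hat u^k=(t^k,\lambda^k)$ in $E\times E$ such that

- $(\mathscr A_0)$ $(x^k,y^k)\to(\bar x,\bar y)$, $\mu^k\to+\infty$, and $\{z^k\}$ is bounded;
- $(\mathscr A_1)$ $\operatorname{dist}\big(0,\partial\mathcal L^k(x^k,y^k)+N(X,x^k)\times\{0\}\big)\to0$;
- $(\mathscr A_2)$ $\mu^k\big(\|F(x^k,y^k)+A(x^k)^\top\lambda^k\|+\|G(x^k,y^k)-s^k\|+\|G(x^k,z^k)-t^k\|\big)\to0$,

where

$$\mathcal L^k(x,y)=f(x,y)+\mu^k\big(\langle F(x,y),y-z^k\rangle+\langle\nu^k,G(x,y)\rangle-\langle\lambda^k,G(x,z^k)\rangle\big).$$

The *error* of the sequence is $\delta^k=e(u^k)+e(\hat u^k)$. We call $(\bar x,\bar y)$ an *AKKT point of level $\kappa$* if it has an AKKT sequence with $\limsup_k(\mu^k)^2\delta^k\le\kappa$.

We add the word *shifted* if, at the $k$th term, $F$ and $b$ may be replaced by $F+v^k$ and $b+w^k$, with constant vectors $v^k,w^k\to0$.

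**Remark 4.1.** The vector $\mu^k\nu^k$ is the multiplier of the constraint $y\in Y(x)$, and $(z^k,\lambda^k)$ is an approximate primal–dual solution of the problem defining $\varphi$.

Suppose that $Y(x)\equiv K$ is compact and the data are $C^1$. By Danskin's theorem, the subgradients of $\varphi$ are the vectors $\nabla F^\top(y-z)+(0,F)$ with $z$ a maximizer. So approximate stationary points of $f+\mu^k\varphi$ on $X\times K$ that converge to a feasible point give an AKKT sequence, with $s^k=y^k$, $t^k=z^k$, $\lambda^k=-F(x^k,y^k)$ and $\delta^k=0$. If $z^k\in K$ is an inexact maximizer, then

$$\delta^k=\varphi(x^k,y^k)-\langle F(x^k,y^k),y^k-z^k\rangle .$$

In the same way, the regularized gap function [14] with parameter $c$ gives shifted sequences with $v^k=c(z^k-y^k)$.

The next lemma explains why secants appear.

**Lemma 4.1.** *Suppose that $(\mathscr A_0)$ and $(\mathscr A_2)$ hold, possibly with shifts. Put $p^k=\mu^k(y^k-z^k)$ and $\xi^k=\mu^k(\nu^k-\lambda^k)$. Then*

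$$\mu^k(u^k-\hat u^k)=(A(x^k)p^k,\xi^k)+o(1),\tag{4.1}$$

*and $(\mathscr A_1)$ is equivalent to*

$$\operatorname{dist}\big(0,\partial L(x^k,y^k;\lambda^k,p^k,\xi^k)+N(X,x^k)\times\{0\}\big)\to0.\tag{4.2}$$

*Proof.* Relation (4.1) follows from $(\mathscr A_2)$ because $G$ is affine in $y$. Put $R^k(x,y)=F(x,y)+v^k+A(x)^\top\lambda^k$. Up to an additive constant,

$$\mathcal L^k(x,y)=L(x,y;\lambda^k,p^k,\xi^k)+\mu^k\langle R^k(x,y),y-y^k\rangle .$$

The last term is strictly differentiable at $(x^k,y^k)$. Its gradient there is $(0,\mu^kR^k(x^k,y^k))$, which tends to zero by $(\mathscr A_2)$. ☐

**Theorem 4.1.** *Let $\kappa\in[0,\infty)$, and assume* (VIR) *and* (SR). *Then $(\bar x,\bar y)$ is a shifted AKKT point of level $\kappa$ if and only if it is secant stationary of level $\kappa$. Along every shifted AKKT sequence of level $\kappa$, the pairs $(p^k,\xi^k)$ are bounded. If the problem is also amply parametrized, the equivalence holds without shifts.*

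*Proof.* In Steps 1–3 we consider a shifted AKKT sequence of level $\kappa$, and we pass to subsequences freely. Note that $\delta^k\to0$ and $s^k\to\bar s$.

*Step 1. The multipliers $\lambda^k$ accumulate in $\Lambda$.* Let $z^k\to\bar z$, so that $t^k\to\bar t=G(\bar x,\bar z)\in K$.

Suppose that $\|\lambda^k\|\to\infty$ and $\lambda^k/\|\lambda^k\|\to\lambda$. Then $\bar A^\top\lambda=0$ by $(\mathscr A_2)$. Homogeneity and lower semicontinuity of $e$ give $\lambda\in N_K(\bar t)$. Since $\langle\lambda,\bar t-\bar s\rangle=\langle\bar A^\top\lambda,\bar z-\bar y\rangle=0$, we also have $\lambda\in N_K(\bar s)$. This contradicts (VIR).

Hence we may assume $\lambda^k\to\bar\lambda$, with $\bar\lambda\in N_K(\bar t)$ and $F(\bar x,\bar y)+\bar A^\top\bar\lambda=0$. As $\bar y\in S(\bar x)$ and $\bar z\in Y(\bar x)$,

$$\sigma(\bar\lambda)-\langle\bar\lambda,\bar s\rangle=\langle\bar\lambda,\bar t-\bar s\rangle=\langle F(\bar x,\bar y),\bar y-\bar z\rangle\le0 .$$

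Thus $\bar\lambda\in\Lambda$. Put $\bar u=(\bar s,\bar\lambda)$.

*Step 2. The pairs $(p^k,\xi^k)$ are bounded.* Suppose that $\tau^k=\|(p^k,\xi^k)\|\to\infty$ along a subsequence, and apply Step 1 to that subsequence. We may assume

$$(p^k,\xi^k)/\tau^k\to(p,\xi)\ne0,\qquad\theta^k:=\tau^k/\mu^k\to\theta\in[0,\infty].$$

Dividing (4.2) by $\tau^k$ and passing to the limit gives $(\mathscr S_1)$ with $f=0$. We show that $(\bar Ap,\xi)\in T(\bar u)$, which contradicts (SR).

- If $\theta=0$, then $y^k-z^k\to0$ and $\nu^k-\lambda^k\to0$. By (4.1), the sequence $(u^k,\hat u^k,\mu^k/\tau^k)$ generates $(\bar Ap,\xi)$ at $\bar u$. Since $(\mu^k/\tau^k)^2\delta^k\to0$, Lemma 3.1(b) applies.
- If $0<\theta<\infty$, then $\nu^k\to\bar\nu\in N_K(\bar s)$, and $\theta(\bar Ap,\xi)=(\bar s-\bar t,\bar\nu-\bar\lambda)\in C(\bar u)$.
- If $\theta=\infty$, then $p=0$ and $\xi=\lim\nu^k/\theta^k\in N_K(\bar s)$. Taking $t=\bar s$ and $\nu=\bar\lambda+\xi$ shows that $(0,\xi)\in C(\bar u)$.

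*Step 3. Passage to the limit.* Let $(p^k,\xi^k)\to(p,\xi)$. Then (4.2) gives $(\mathscr S_1)$. By (4.1), the sequence $(u^k,\hat u^k,\mu^k)$ generates $(\bar Ap,\xi)$ at $\bar u$, which gives $(\mathscr S_2)$.

*Step 4. The converse.* Let $(\mathscr S_1)$ hold, and let $u^k=(s^k,\nu^k)$, $\hat u^k=(t^k,\lambda^k)$ and $\mu^k$ generate $(\bar Ap,\xi)$. Put

$$(x^k,y^k)=(\bar x,\bar y),\quad z^k=y^k-p/\mu^k,\quad v^k=\bar A^\top(\bar\lambda-\lambda^k),\quad w^k=s^k-\bar s .$$

The first two norms in $(\mathscr A_2)$ vanish, and the third is $\|s^k-t^k-A(x^k)p/\mu^k\|=o(1/\mu^k)$. Also $p^k=p$ and $\xi^k\to\xi$, so (4.2) holds. We obtain a shifted AKKT sequence with error $e(u^k)+e(\hat u^k)$. By $(\mathscr S_2)$, the generating sequence can be chosen so that the level is $\kappa$.

If the problem is amply parametrized, the implicit function theorem gives $(x^k,y^k)\to(\bar x,\bar y)$ with

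$$G(x^k,y^k)=s^k,\qquad F(x^k,y^k)+A(x^k)^\top\lambda^k=0$$

for large $k$. The same argument then works with $v^k=w^k=0$, because the gradients are continuous. ☐

The scaled conditions are still necessary for optimality, without partial calmness.

**Theorem 4.2.** *Let $(\bar x,\bar y)$ be a local solution of* (1.1) *with $\Lambda\ne\emptyset$. Then it has a shifted AKKT sequence with $\delta^k=0$. No shifts are needed if $Y(\bar x)$ is bounded, or if* (VIR) *and* (SR) *hold.*

*Proof.* Fix $\bar\lambda\in\Lambda$ and $c>0$, with $c>\operatorname{diam}Y(\bar x)$ if this set is bounded. Write $\pi=(x,y,s,\lambda)$ and $\bar\pi=(\bar x,\bar y,\bar s,\bar\lambda)$. Let $\pi^k$ minimize

$$f(x,y)+\|\pi-\bar\pi\|^2+k\,e(s,\lambda)+kc\,\|F(x,y)+A(x)^\top\lambda\|+k^3\|G(x,y)-s\|^2$$

over the points with $x\in X$ in a small closed ball around $\bar\pi$.

The minimum is at most $f(\bar x,\bar y)$, so the three penalty terms are bounded. In particular, $k\|G(x^k,y^k)-s^k\|\to0$, and $r^k=F(x^k,y^k)+A(x^k)^\top\lambda^k\to0$. Every cluster point $\pi$ satisfies $y\in S(x)$ and $f(x,y)+\|\pi-\bar\pi\|^2\le f(\bar x,\bar y)$. Local optimality therefore gives $\pi^k\to\bar\pi$.

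Apply the sum and chain rules at $\pi^k$. There is $p^k\in kc\,\partial\|\cdot\|(r^k)$ such that, with $\tilde\xi^k=2k^3(G(x^k,y^k)-s^k)$,

$$\begin{aligned}o(1)&\in\partial L(x^k,y^k;\lambda^k,p^k,\tilde\xi^k)+N(X,x^k)\times\{0\},\\ o(1)&\in N_K(s^k)-k\lambda^k-\tilde\xi^k,\\ o(1)&\in k\,\partial\sigma(\lambda^k)-ks^k+A(x^k)p^k .\end{aligned}$$

The last two lines give $\nu^k\in N_K(s^k)$ and $t^k\in\partial\sigma(\lambda^k)$ with

$$k(\nu^k-\lambda^k)=\tilde\xi^k+o(1),\qquad k(s^k-t^k)=A(x^k)p^k+o(1).$$

Put $\mu^k=k$, $z^k=y^k-p^k/k$, $v^k=-r^k$ and $w^k=0$. Then $\|y^k-z^k\|\le c$, and Lemma 4.1 shows that this is a shifted AKKT sequence with zero error.

If $r^k\neq0$, then $\|y^k-z^k\|=c$. When $Y(\bar x)$ is bounded, this is impossible for large $k$, since the cluster points of $z^k$ lie in $Y(\bar x)$. Under (VIR) and (SR) it is also impossible, since $p^k$ is bounded by Theorem 4.1. ☐

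**Example 4.2.** Let $X=\mathbb R$, let $Y(x)\equiv K$ be the unit disc, and let $F(x,y)=y-(2,x)$ and $f(x,y)=cy_2$ with $c>0$. The reduced objective is $cx/\sqrt{4+x^2}$, whose derivative is positive everywhere. Take

$$x^k=c/\mu^k,\qquad y^k=z^k=s^k=t^k=\nu^k=(1,0),\qquad\lambda^k=(1,x^k).$$

All residuals in $(\mathscr A_1)$ and $(\mathscr A_2)$ vanish. The only error comes from the inner maximization:

$$\delta^k=\sqrt{1+(c/\mu^k)^2}-1\le\frac{c^2}{2(\mu^k)^2}.$$

Thus every level $\kappa>0$ admits a nonstationary limit for a suitable $c$.

## 5. COMPARISON OF KKT AND AKKT CONDITIONS

In this section we assume

(H) $Y(x)\equiv K$, $X=\mathbb R^n$, $F$ is $C^1$, and $\nabla_xF(\bar x,\bar y)$ is surjective.

Put $\bar\lambda=-F(\bar x,\bar y)$, $\bar u=(\bar y,\bar\lambda)$ and $a=\bar y+\bar\lambda$. For $f\in C^1$, condition $(\mathscr S_1)$ reads

$$\nabla f(\bar x,\bar y)+\nabla F(\bar x,\bar y)^\top p+(0,\xi)=0.\tag{5.1}$$

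The map $(p,\xi)\mapsto\nabla F(\bar x,\bar y)^\top p+(0,\xi)$ is injective. So (5.1) has at most one solution, and every pair $(p,\xi)$ is the solution for some linear $f$.

**Lemma 5.1.** *Assume* (H) *and $f\in C^1$. An AKKT sequence with given $\mu^k$ and $\delta^k$, for large $k$, exists if and only if* (5.1) *has a solution generated at $\bar u$ by some $(u^k,\hat u^k,\mu^k)$ with $e(u^k)+e(\hat u^k)=\delta^k$.*

*Proof.* Along an AKKT sequence, $\lambda^k\to\bar\lambda$ by $(\mathscr A_2)$. By (4.2) and injectivity, $(p^k,\xi^k)$ converges to a solution of (5.1), and (4.1) shows that this solution is generated as stated. The converse is Step 4 in the proof of Theorem 4.1. ☐

**Theorem 5.1.** *Under* (H), *the following statements are equivalent.*

(i) *The projection $\Pi$ is affine on a neighborhood of $a$.*

(ii) *For every $f\in C^1$, if $(\bar x,\bar y)$ is an AKKT point of level $0$, then it is a KKT point.*

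(iii) *For every $f\in C^1$, if $(\bar x,\bar y)$ has an AKKT sequence with $\mu^k\delta^k\to0$, then it is a KKT point.*

(iv) *There is a positive function $\omega$, with $\mu^2\omega(\mu)\to\infty$ as $\mu\to\infty$, such that for every $f\in C^1$ the existence of an AKKT sequence with $\delta^k\le\omega(\mu^k)$ implies secant stationarity.*

*Proof.* Statement (iii) implies (ii). It also implies (iv), with $\omega(\mu)=\mu^{-3/2}$.

*(i) $\Rightarrow$ (iii).* Write $\Pi(a+h)=\bar y+Bh$ for small $h$, and let $V$ be the range of $B$. The vector $\bar\lambda+h-Bh$ is normal to $K$ at $\bar y+Bh$, and $K$ contains a neighborhood of that point in $\bar y+V$. Hence this vector is orthogonal to $V$ for all small $h$. It follows that $B$ is the orthogonal projector onto $V$. Near $\bar u$, the set $M$ thus coincides with $\bar u+V\times V^\perp$, and

$$T(\bar u)=C(\bar u)=V\times V^\perp .$$

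For $(s,\lambda)$ near $\bar u$, decompose $s-\bar y=s_V+s_\perp$ and $\lambda-\bar\lambda=\lambda_V+\lambda_\perp$. Fix a small $c>0$ and apply (2.2) with

$$s'=\bar y+s_V+c\frac{\lambda_V}{\|\lambda_V\|},\qquad\lambda'=\bar\lambda+\lambda_\perp+c\frac{s_\perp}{\|s_\perp\|},$$

where $0/0=0$. This gives

$$e(s,\lambda)\ge c(\|s_\perp\|+\|\lambda_V\|).\tag{5.2}$$

Every pair generated with $\mu^k\delta^k\to0$ therefore lies in $V\times V^\perp$, and Lemma 5.1 gives (iii).

*(ii) $\Rightarrow$ (i).* By Lemma 5.1, statement (ii) gives $T(\bar u)=C(\bar u)$. Since $T(\bar u)$ is symmetric, both factors $C_1,C_2$ of $C(\bar u)$ are subspaces. This means that $\bar y$ is relatively interior to $Z=\partial\sigma(\bar\lambda)$, and that $\bar\lambda$ is relatively interior to $N_K(\bar y)$.

Each $\lambda\in N_K(\bar y)$ attains its maximum over $Z$ at $\bar y$, so it is constant on $Z$. Hence $Z\times N_K(\bar y)\subset M$ and $C_1\perp C_2$. Lemma 3.1(a) gives $C_1+C_2=E$. Therefore $\Pi(a+h_1+h_2)=\bar y+h_1$ for all small $h_1\in C_1$ and $h_2\in C_2$.

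*(iv) $\Rightarrow$ (i).* We first claim that

$$\big[\,u_j\in M,\ \ u_j\to\bar u,\ \ (d_j,\xi_j)\to(d,\xi),\ \ D(u_j;d_j,\xi_j)<\infty\,\big]\ \Longrightarrow\ \langle d,\xi\rangle\ge0.\tag{5.3}$$

For each $j$, take a sequence that generates $(d_j,\xi_j)$ at $u_j$ with error $O(\mu^{-2})$. Its error is eventually at most $\omega(\mu)$. A diagonal sequence then generates $(d,\xi)$ at $\bar u$ with error at most $\omega(\mu)$. By Lemma 5.1 and (iv), $(d,\xi)\in T(\bar u)$, which proves (5.3).

Let $(d,\xi)\in T(\bar u)$. By Lemma 3.1(c), we can apply (5.3) to $(d,-\xi)$. Hence $\langle d,\xi\rangle=0$, that is, $\|d-\xi\|=\|d+\xi\|$. For the reflection $R=2\Pi-I$, this gives

$$\frac{\|R(a')-R(a'')\|}{\|a'-a''\|}\to1\qquad\text{as }a',a''\to a,\ a'\neq a''.$$

In particular, $R$ is bi-Lipschitz near $a$.

Suppose that there are points $a_j\to a$ at which $\nabla\Pi(a_j)$ exists and has an eigenvalue $\theta_j\in(0,1)$. Choose unit eigenvectors $h_j$, and assume $h_j\to h$. Then $(\theta_jh_j,(1-\theta_j)h_j)\in T(J(a_j))$, so $D(J(a_j);h_j,-h_j)<\infty$ by Lemma 3.1(c). This contradicts (5.3). Hence $\nabla R$ is orthogonal almost everywhere near $a$.

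By invariance of domain, the local inverse of $R$ is defined on a ball around $R(a)$. It is Lipschitz and has an orthogonal Jacobian almost everywhere, so it is nonexpansive. Since $R$ is also nonexpansive, it is an isometry near $a$. It is therefore affine there. ☐

**Remark 5.1.** The proof shows that (i) is the situation studied by Burke and Moré [15]: $\bar y$ is relatively interior to a quasi-polyhedral face, and $\bar\lambda$ is relatively interior to its normal cone. The condition remains sufficient without (H). Suppose that (VIR) and (SR) hold and that $\Pi$ is affine near $\bar s+\bar\lambda$ for every $\bar\lambda\in\Lambda$. Then Theorem 4.1 and (5.2) show that every AKKT point of finite level is a KKT point. No bound on $\mu^k$ is needed.

Recall that $(\bar x,\bar y)$ is *B-stationary* if $-\nabla f(\bar x,\bar y)$ is a Fréchet normal to the feasible set of (1.1). This weaker conclusion also has an exact criterion.

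**Proposition 5.1.** *Under* (H), *the level-$0$ AKKT property implies B-stationarity for every $f\in C^1$ if and only if $\Pi$ is strictly differentiable at $a$.*

*Proof.* The feasible set is the preimage of $M$ under $(x,y)\mapsto(y,-F(x,y))$, which is a submersion at $(\bar x,\bar y)$. By [11, Exercise 6.7], B-stationarity means that (5.1) holds with $(\xi,-p)$ a Fréchet normal to $M$ at $\bar u$. Since $T(\bar u)$ is symmetric, the implication holds for all $f$ exactly when $(\xi,-d)$ is orthogonal to the tangent cone of $M$ for every $(d,\xi)\in T(\bar u)$.

Suppose this is so. By Lemma 3.1(a), the tangent cone spans at least $m$ dimensions, so $T(\bar u)$ spans at most $m$. The surjection $(d,\xi)\mapsto d+\xi$ is then bijective on this span. Thus $d=B(d+\xi)$ on $T(\bar u)$ for a linear map $B$, which is strict differentiability of $\Pi$ at $a$.

Conversely, strict differentiability gives $T(\bar u)=\{(Bh,h-Bh):h\in E\}$ with $B$ symmetric. The required orthogonality is then the identity $\langle h-Bh,Bh'\rangle=\langle Bh,h'-Bh'\rangle$. ☐

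## 6. SEMIDEFINITE LOWER LEVELS

Let $E$ now be the space of real symmetric $N\times N$ matrices with a fixed block-diagonal pattern, and let $K$ be its positive semidefinite cone. All auxiliary matrices below are taken with the same pattern. Blocks of size one give the nonnegative orthant.

Here $e(s,\lambda)=-\langle s,\lambda\rangle$ if $s\succeq0\succeq\lambda$, and $e=+\infty$ otherwise. For invertible $P$, the map

$$\Theta_P(s,\lambda)=(PsP^\top,P^{-\top}\lambda P^{-1})$$

preserves $e$ and $M$. Differences of complementary matrix pairs also occur in the uniqueness theory of semidefinite complementarity problems [16]. We need an exact description of them and of their defect.

**Theorem 6.1.** *Let $\zeta_1,\dots,\zeta_N\in\mathbb C$ be the eigenvalues of the matrix product $d\xi$. Then*

$$D(0;d,\xi)=\frac12\sum_{i=1}^N\big(|\zeta_i|-\operatorname{Re}\zeta_i\big).\tag{6.1}$$

*Consequently, $(d,\xi)\in T(0)$ if and only if all eigenvalues of $d\xi$ are real and nonnegative. Moreover, the pairs $(B\xi B,\xi)$ with $B\succ0$ form a dense subset of $T(0)$.*

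*Proof.* Denote the right side of (6.1) by $\rho(d,\xi)$; it is a continuous function. Let $u=(s,\lambda)$ and $\hat u=(\hat s,\hat\lambda)$ satisfy $u-\hat u=(d,\xi)$, and put $U=s+\hat s$ and $V=-\lambda-\hat\lambda$. Then $e(u)+e(\hat u)$ is finite exactly when $U\succeq\pm d$ and $V\succeq\pm\xi$. In that case,

$$e(u)+e(\hat u)=\tfrac12\big(\langle U,V\rangle-\operatorname{tr}(d\xi)\big).\tag{6.2}$$

*Step 1. Lower bound.* We claim that $\sum_i|\zeta_i|\le\langle U,V\rangle$. By adding small multiples of $I$, we may assume $U,V\succ0$. Then $d=U^{1/2}d'U^{1/2}$ and $\xi=V^{1/2}\xi'V^{1/2}$, where $d'$ and $\xi'$ have operator norm at most one.

With $Q=U^{1/2}V^{1/2}$, the matrix $d\xi$ is similar to $(d'Q)(\xi'Q^\top)$. By Weyl's inequality [17, Theorem II.3.6], the moduli of the eigenvalues of a matrix sum to at most its trace norm. Hence

$$\sum_i|\zeta_i|\le\|d'Q\|_F\,\|\xi'Q^\top\|_F\le\|Q\|_F^2=\langle U,V\rangle .$$

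By (6.2), $e(u)+e(\hat u)\ge\rho(u-\hat u)$. Since $\mu^2e(u)=e(\mu u)$, we obtain $D(0;\cdot)\ge\rho$.

*Step 2. Upper bound.* Assume first that the $\zeta_i$ are distinct and nonzero. Such pairs $(d,\xi)$ are dense, because they form the complement of the zero set of a nonzero polynomial.

Since $\xi d\xi$ is symmetric, complex eigenvectors $v,v'$ of $d\xi$ with different eigenvalues satisfy $v^\top\xi v'=0$. Let the columns of $P$ be the real eigenvectors, together with the real and imaginary parts of one eigenvector from each conjugate pair. Then $P^{-1}d\xi P$ and $P^\top\xi P$ are block diagonal, with blocks of size one or two.

Each block of $P^{-1}d\xi P$ is $|\zeta|$ times an orthogonal matrix, where $\zeta$ is an eigenvalue of that block. The $2\times2$ blocks of $P^\top\xi P$ are symmetric and traceless, because $v^\top\xi\bar v=0$. So each block of $P^\top\xi P$ is $r$ times an orthogonal matrix, for some $r>0$. The corresponding block of

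$$P^{-1}dP^{-\top}=(P^{-1}d\xi P)(P^\top\xi P)^{-1}$$

is then $|\zeta|/r$ times an orthogonal matrix.

In these coordinates, choose $U=(|\zeta|/r)I$ and $V=rI$ on each block. This choice is admissible, and $\langle U,V\rangle=\sum_i|\zeta_i|$. Applying $\Theta_P$, we obtain $u,\hat u$ with $u-\hat u=(d,\xi)$ and $e(u)+e(\hat u)=\rho(d,\xi)$.

For general $(d,\xi)$, take such points $u_k,\hat u_k$ for a sequence of pairs tending to $(d,\xi)$. Divide them by $\mu^k=k(1+\|u_k\|+\|\hat u_k\|)$. The resulting sequence generates $(d,\xi)$ at $0$ and shows that $D(0;d,\xi)\le\rho(d,\xi)$. This proves (6.1), and Lemma 3.1(b) gives the description of $T(0)$.

*Step 3. Density.* The matrix $B\xi B\xi$ is similar to $(B^{1/2}\xi B^{1/2})^2$, so $(B\xi B,\xi)\in T(0)$. Since $M$ is a cone, $T(0)$ is the closure of $M-M$.

Each point $J(a)\in M$ is the limit, as $\varepsilon\downarrow0$, of $(s,-\varepsilon s^{-1})$, where $s=\frac12\big(a+(a^2+4\varepsilon I)^{1/2}\big)\succ0$. Two positive definite matrices can be written as $s=P\Sigma P^\top$ and $\hat s=P\hat\Sigma P^\top$, with $\Sigma,\hat\Sigma$ diagonal. The pair $d=s-\hat s$, $\xi=\varepsilon(\hat s^{-1}-s^{-1})$ then satisfies $d=B\xi B$ with $B=P(\Sigma\hat\Sigma/\varepsilon)^{1/2}P^\top$. ☐

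Now let $\bar u=(\bar s,\bar\lambda)\in M$ be arbitrary. After an orthogonal change of basis, $a=\bar s+\bar\lambda=\operatorname{diag}(a_1,\dots,a_N)$. Let $I_+,I_0,I_-$ be the index sets of the positive, zero and negative $a_i$. We write $h_{00}$ for the $I_0\times I_0$ block of a matrix $h$. For $(i,j)\notin I_0\times I_0$, put

$$\theta_{ij}=\frac{(a_i)_++(a_j)_+}{|a_i|+|a_j|}.$$

**Theorem 6.2.** *A pair $(d,\xi)$ belongs to $T(\bar u)$ if and only if*

$$d_{ij}=\theta_{ij}(d_{ij}+\xi_{ij})\qquad\text{for all }(i,j)\notin I_0\times I_0,\tag{6.3}$$

*and all eigenvalues of $d_{00}\xi_{00}$ are real and nonnegative.*

*Proof.* Use the partition $I_+,I_0,I_-$. Let $W$ be skew-symmetric with zero diagonal blocks, and let $H=\operatorname{diag}(H_+,H_0,H_-)$ be symmetric. The map

$$\Psi(W,H)=\exp(W)(a+H)\exp(-W)$$

has derivative $(W,H)\mapsto Wa-aW+H$ at the origin. This derivative is bijective, because the three blocks of $a$ have disjoint spectra. So $\Psi$ is a chart of $E$ near $a$, and in this chart

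$$\Pi(\Psi(W,H))=\exp(W)\big(\bar s+\operatorname{diag}(H_+,\Pi(H_0),0)\big)\exp(-W).$$

Consider two sequences $a^k=\Psi(W^k,H^k)$ and $\hat a^k=\Psi(\hat W^k,\hat H^k)$ tending to $a$, and let $\mu^k\to\infty$. Then $\mu^k(a^k-\hat a^k)\to h$ if and only if $\mu^k(W^k-\hat W^k,H^k-\hat H^k)\to(W,H)$ with $h=Wa-aW+H$. In that case,

$$\mu^k\big(\Pi(a^k)-\Pi(\hat a^k)\big)=W\bar s-\bar sW+\operatorname{diag}\big(H_+,\ \mu^k(\Pi(H_0^k)-\Pi(\hat H_0^k)),\ 0\big)+o(1).\tag{6.4}$$

Outside $I_0\times I_0$, the entries of the right side tend to $\theta_{ij}h_{ij}$. The sequences $H_0^k,\hat H_0^k\to0$ can be chosen independently of the other coordinates. Hence $(d,\xi)\in T(\bar u)$ if and only if (6.3) holds and $(d_{00},\xi_{00})$ is a secant at the origin for the cone of size $|I_0|$. Theorem 6.1 completes the proof. ☐

Taking $\hat a^k=a$ in (6.4) recovers the known directional derivative of $\Pi$ [18]:

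$$\Pi'(a;h)_{ij}=\theta_{ij}h_{ij}\ \text{ outside }I_0\times I_0,\qquad\Pi'(a;h)_{00}=\Pi(h_{00}).\tag{6.5}$$

For the orthant, Theorem 6.2 gives the usual C-stationarity conditions. For matrices, C-stationarity in [9] consists of (6.3) and $\operatorname{tr}(d_{00}\xi_{00})\ge0$. The next example shows that AKKT points of level $0$ satisfy strictly more.

**Example 6.1.** Let $K$ be the cone of positive semidefinite $2\times2$ matrices and $\bar u=0$. For real $\tau,\gamma$, put

$$d=\begin{pmatrix}1+\tau&\gamma\\\gamma&-1\end{pmatrix},\qquad\xi=\begin{pmatrix}1-\tau&-\gamma\\-\gamma&-1\end{pmatrix},\qquad h=d+\xi=\operatorname{diag}(2,-2).$$

For $\tau=\pm\frac12$ and $\gamma=0$, the eigenvalues of $d\xi$ are $\frac34$ and $1$. Fix a small $\gamma\ne0$. The two pairs with $\tau=\pm\frac12$ are still secants, so they satisfy $d\in\partial^c\Pi(0)h$ by Clarke's mean value theorem. By convexity, the pair with $\tau=0$ also satisfies this inclusion, and it has $\operatorname{tr}(d\xi)>0$. However, its eigenvalues are $1-\gamma^2\pm2\gamma\mathrm i$, and its defect is $2\gamma^2$.

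With this last pair, take $X=E$, $Y(x)\equiv K$, $F(x,y)=-x$ and $f(x,y)=\langle d,x\rangle-\langle\xi,y\rangle$. The origin is C-stationary and satisfies the multiplier rule based on $\partial^c\Pi$. By Theorem 4.1, it is an AKKT point of level $\kappa$ if and only if $\kappa\ge2\gamma^2$.

We finally compare the gap function with other merit functions.

**Definition 6.1.** A *merit function* is a locally Lipschitz $\psi:E\times E\to[0,\infty)$ whose zero set is $M$. Its *multiplier cone* $\mathcal C_\psi(\bar u)$ is the closed set of all $(d,\xi)$ for which there are $u^k\to\bar u$, $\mu^k\to\infty$ and $\eta^k\in\partial^c\psi(u^k)$ with $\mu^k\eta^k\to(\xi,-d)$.

Assume (H) and $f\in C^1$. By the chain rule for submersions, $(\bar x,\bar y)$ is a limit of approximate Clarke stationary points of $f(x,y)+\mu^k\psi(y,-F(x,y))$, for some $\mu^k\to\infty$, exactly when (5.1) has a solution in $\mathcal C_\psi(\bar u)$.

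**Theorem 6.3.** *Let $K$ be a product of semidefinite cones and $\bar u\in M$. Then $T(\bar u)\subset\mathcal C_\psi(\bar u)$ for every merit function $\psi$. Equality holds for some continuously differentiable merit function.*

*Proof.* *Step 1. A smooth merit function with $\mathcal C_\psi(\bar u)\subset T(\bar u)$.* We use a D-gap function, as in [19]. Let $\psi=e_1-e_2$, where

$$e_c(s,\lambda)=\max_{t\in K}\big\{\langle\lambda,t-s\rangle-\tfrac c2\|t-s\|^2\big\}.$$

The maximizer is $t_c=\Pi(s+\lambda/c)$, and $\lambda_c=\lambda-c(t_c-s)$ belongs to $N_K(t_c)$. Since $\psi\ge\frac12\|t_2-s\|^2$ and $\psi=0$ on $M$, this is a merit function. It is $C^1$, with

$$\nabla\psi=(\lambda_2-\lambda_1,\ t_1-t_2).$$

Both points $(t_c,\lambda_c)\in M$ tend to $\bar u$ as $(s,\lambda)\to\bar u$. Hence $\mathcal C_\psi(\bar u)\subset T(\bar u)$.

*Step 2. Reduction to an even function.* Let $\mathcal C$ be the intersection of the cones $\mathcal C_\psi(\bar u)$ over all merit functions. It is closed. For $P=\operatorname{diag}(I,P_0,I)$, the map $\Theta_P$ fixes $\bar u$ and preserves $M$, and $\mathcal C_\psi(\bar u)=\Theta_P\,\mathcal C_{\psi\circ\Theta_P}(\bar u)$. So $\Theta_P$ preserves both $\mathcal C$ and $T(\bar u)$.

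By Theorems 6.1 and 6.2, the secants with $d_{00}=B\xi_{00}B$ for some $B\succ0$ are dense in $T(\bar u)$. Taking $P_0=B^{-1/2}$, we see that it suffices to show $(d,\xi)\in\mathcal C$ for secants with $d_{00}=\xi_{00}$.

Fix such a secant, and put $\ell(s,\lambda)=\langle d,\lambda\rangle-\langle\xi,s\rangle$. Define

$$\chi(h)=\lim_{t\downarrow0}\frac{\ell(J(a+th))-\ell(\bar u)}t=\langle d,h\rangle-\langle d+\xi,\Pi'(a;h)\rangle.\tag{6.6}$$

The limit is uniform on bounded sets, because $J$ is Lipschitz. By (6.3) and (6.5),

$$\chi(h)=-\langle d_{00},|h_{00}|\rangle,$$

where $|\cdot|$ is the matrix absolute value. Thus $\chi$ is Lipschitz, positively homogeneous and even.

Suppose that $(d,\xi)\notin\mathcal C_\psi(\bar u)$ for some merit function $\psi$. Then there is $\varepsilon>0$ such that

$$\operatorname{dist}\big(0,\partial^c(\ell+\mu\psi)(u)\big)\ge\varepsilon\qquad\text{whenever }\|u-\bar u\|<\varepsilon,\ \mu\ge1/\varepsilon.\tag{6.7}$$

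*Step 3. A descent map.* We claim that for every $r>0$ there is a continuous map $\Phi:r\mathbb B\to E$ with

$$\|\Phi(h)-h\|\le2,\qquad\chi(\Phi(h))\le\chi(h)-\varepsilon/4.\tag{6.8}$$

Fix $t>0$ so small that $t(r+1)<\varepsilon$ and the quotient in (6.6) is within $\varepsilon/16$ of $\chi$ on $(r+2)\mathbb B$.

For $\mu\ge1/\varepsilon$, we use the pseudo-gradient construction of [20]. At each point of the ball in (6.7), take the unit vector opposite to the shortest element of $\partial^c(\ell+\mu\psi)$. By outer semicontinuity, its inner product with all nearby subgradients is at most $-\varepsilon/2$. A partition of unity then gives a smooth vector field of norm at most one, along whose flow $\ell+\mu\psi$ decreases at rate at least $\varepsilon/2$.

For $h\in r\mathbb B$, follow this flow for time $t$ from $J(a+th)$. The trajectory stays in the ball, and its endpoint $u(h)=(s(h),\lambda(h))$ depends continuously on $h$. Since $\psi$ vanishes at the starting point,

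$$\|u(h)-J(a+th)\|\le t,\qquad\ell(u(h))+\mu\psi(u(h))\le\ell(J(a+th))-\varepsilon t/2.$$

In particular, $\psi(u(h))\le t\|\nabla\ell\|/\mu$. The continuous map $(s,\lambda)\mapsto J(s+\lambda)$ is the identity on $M=\psi^{-1}(0)$. By compactness, we can therefore choose $\mu$ so large that

$$\ell\big(J(s(h)+\lambda(h))\big)\le\ell(u(h))+\varepsilon t/8\qquad\text{for all }h\in r\mathbb B .$$

Put $\Phi(h)=(s(h)+\lambda(h)-a)/t$. Then $\|\Phi(h)-h\|\le\sqrt2$, and

$$\ell(J(a+t\Phi(h)))\le\ell(J(a+th))-3\varepsilon t/8.$$

The choice of $t$ now gives (6.8).

*Step 4. A topological contradiction.* The set $O=\{h\in E:\chi(h)<0\}$ is invariant under multiplication by nonzero scalars and does not contain $0$. It is nonempty, since it contains $\Phi(0)$.

Every continuous map $g$ from a sphere $\mathbb S^j$ into $O$ is null-homotopic in $O$. To see this, first multiply $g$ by a large constant, so that $g+2\mathbb B\subset O$ pointwise. Take $\Phi$ as in (6.8), with $r\ge\max\|g\|$. The straight homotopy from $g$ to $\Phi\circ g$ stays in $O$. The homotopy $\Phi(\tau g)$, $\tau\in[0,1]$, also stays in $O$, because $\chi(\tau g)\le0$. It joins $\Phi\circ g$ to a constant map.

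Consequently, an odd map $\mathbb S^j\to O$ extends to the upper hemisphere of $\mathbb S^{j+1}$, and then by oddness to all of $\mathbb S^{j+1}$. Starting from $\mathbb S^0$, we obtain an odd continuous map $\mathbb S^{\dim E}\to E\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. Hence $T(\bar u)\subset\mathcal C$, and Step 1 gives the equality case. ☐

**Remark 6.1.** The convexity of $\partial^c\psi$ is essential in Theorem 6.3. The limiting subdifferential of $\operatorname{dist}(\cdot,M)$ leads to M-stationarity, and so does the method in [8] that keeps complementarity exact. The theorem concerns first-order tests based on gradients or Clarke subgradients of a penalty.

## 7. CONCLUSION

When the gap multiplier is unbounded, the AKKT conditions compare two nearby points of the graph of the normal cone map. Under (VIR) and (SR), and up to vanishing shifts of the data, their limits are exactly the secant stationary points, and errors of order $\mu^{-2}$ are measured exactly by the defect. Under (H), local affinity of the projection is necessary and sufficient for AKKT $\Rightarrow$ KKT, and its strict differentiability is necessary and sufficient for AKKT $\Rightarrow$ B-stationarity. For products of semidefinite cones, the limit condition is spectral, and no smooth merit function improves it.

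Two questions remain open here: for which other convex sets Theorem 6.3 holds, and what replaces the secant cone when $Y(x)$ is nonconvex.
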